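# A SHORT PROOF OF THE DIRECTIONAL DERIVATIVE CONDITIONS FOR STRICT EFFICIENCY IN SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Ha's theorem on strict minimizers of a set-valued map with respect to the possibly less order relation. The theorem consists of a necessary condition of any order in nonzero directions and, for cone-convex maps, a first-order sufficient condition. Both follow from one limit formula for the distance to the negative ordering cone. As in the original theorem, the directional derivatives are assumed to exist, the cone is solid, and the scalarizing function represents the interior of the cone. Solidity can be dropped when the scalarizing function is the signed distance. In the cone-convex, first-order case, the proof also shows that the sufficient condition is necessary and determines the supremum of the strictness constants.

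**Key words:** Set optimization, strict minimizer, possibly less order relation, directional derivative, Hausdorff-type distance

**Mathematics Subject Classification (2020):** 49J53

## 1. Introduction

Consider the set optimization problem

$$\mathrm{Min}_{x\in\Omega}F(x),$$

in which $F:\Omega\subseteq X\rightrightarrows Y$ acts between normed spaces and $Y$ is ordered by a cone $K$. Following Kuroiwa [14], we compare the values of $F$ as whole sets.

A minimizer is called strict when the objective grows away from it at a prescribed rate. For real-valued functions this notion goes back to Auslender [1] and Studniarski [17]. Vector-valued versions were studied in [2, 6, 13] and set-valued ones in [4]. Michalak and Studniarski [16] brought it into the set approach by means of the possibly less order relation $\preceq_p$.

Ha [9] related these minimizers to a high-order version of her directional derivative [7]. We take this result, [9, Theorem 6.2], as the main theorem of that work. It says that, at a strict local minimizer of order $k$, the derivatives of order $k$ in nonzero directions do not meet $-K$. It also says that, for a $K$-convex map, a positive lower bound for the signed distance on the first-order derivatives in unit directions yields a strict global minimizer of order one. All numbers quoted from [9] refer to the preprint; we have not consulted the revised journal version.

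The only proof we know is the one in [9]. There the two parts are established by separate arguments by contradiction, and they rest on four further results:

- the limit and homogeneity properties of the derivative [9, Proposition 3.1];
- a local-to-global principle [9, Proposition 4.1];
- a characterization of strict minimizers by outer limits [9, Theorem 6.1];
- the inclusion $F(x)-F(\bar x)\subseteq D^1_\theta F(\bar x,x-\bar x)+K$ for $K$-convex maps [7, Proposition 4.4].

In this paper, none of these results is needed. We attach to a set $S$ the number $\rho(S)$, the distance from the origin to $S+K$. Strictness is a lower bound on $\rho$ of the difference quotients, and the triangle inequality shows that these numbers converge to $\rho$ of the derivative. Each part of the theorem then takes a few lines. The outer-limit characterization is obtained as a by-product.

The ingredients are familiar. Strictness has been measured by the distance or the signed distance to the cone in [2, 6], and [9, Proposition 5.1] is a scalarization of this type under compactness assumptions. Our limit formula adapts the continuity of the distance from a point to a set with respect to the Hausdorff metric; compare the triangle inequality for Hausdorff-type distances in [7, 8]. Translation along an interior point of the cone is the device of Gerstewitz [5]. The convex case uses the classical monotonicity of difference quotients, set-valued forms of which appear in [7, 10]. Our contribution is the observation that these facts suffice once they are applied to $\rho$.

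Section 2 fixes the notation. The limit formula is proved in Section 3, and strict minimizers are expressed through $\rho$ in Section 4. Section 5 contains the theorem, followed by remarks on the zero direction and on the other optimality conditions of [9]. Section 6 concludes.

## 2. Preliminaries

**2.1. Notation and facts on ordered spaces.** Let $X$ and $Y$ be real normed spaces, $\mathbb B$ the closed unit ball of $Y$, and $K\subset Y$ a pointed closed convex cone. We write $y\le z$ for $z-y\in K$, and call $K$ *solid* if $\operatorname{int}K\ne\emptyset$. The set of minimal points of $A\subset Y$ is $\mathrm{Min}(A)$. The set $A$ is *$K$-compact* if each of its covers by sets $U_i+K$, with $U_i$ open, has a finite subcover.

The following domination property is classical [15]. We include the usual argument.

**Lemma 2.1.** *If $A$ is nonempty and $K$-compact, then $A\subseteq\mathrm{Min}(A)+K$.*

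*Proof.* Let $C\subseteq A$ be a nonempty chain. The open sets $U_c:=Y\setminus(c-K)$, $c\in C$, satisfy $U_c+K=U_c$. No finite family of them covers $A$, since it misses the least of its indices. Hence some point of $A$ lies in no $U_c$, and this point is a lower bound of $C$. By Zorn's lemma, there is a minimal point of $A$ below each point of $A$. □

Throughout, $F:\Omega\rightrightarrows Y$ has nonempty values and $\bar x\in\Omega$. The map $F$ is *$K$-convex* if $\Omega$ is convex and

$$\lambda F(x_1)+(1-\lambda)F(x_2)\subseteq F(\lambda x_1+(1-\lambda)x_2)+K\qquad(x_1,x_2\in\Omega,\ \lambda\in[0,1]).$$

**2.2. Distance to the negative cone.** For $y\in Y$ and a nonempty set $S\subset Y$, put

$$\rho(y):=\inf_{v\in K}\|y+v\|,\qquad \rho(S):=\inf_{y\in S}\rho(y)=\operatorname{dist}(0,S+K).$$

Since $K$ is a convex cone, we have, for $t>0$,

$$\rho(y+z)\le\rho(y)+\rho(z),\qquad \rho(tS)=t\rho(S),\qquad S\subseteq T+K\ \Longrightarrow\ \rho(S)\ge\rho(T).\tag{1}$$

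The signed distance of Hiriart-Urruty [12] is $\Delta_{-K}(y):=\rho(y)-\operatorname{dist}(y,Y\setminus(-K))$. Thus $\rho=\max\{\Delta_{-K},0\}$.

**2.3. Scalarizing functions and the Hausdorff-type distance.** An *abstract scalarizing function* [8] is a Lipschitz, sublinear, $K$-monotone function $\theta:Y\to\mathbb R$ with $\{\theta\le0\}=-K$. For nonempty sets $A,B\subset Y$, define

$$h_\theta(A,B):=\sup_{b\in B}\inf_{a\in A}\theta(a-b),\qquad d_\theta(A,B):=\max\{h_\theta(A,B),h_\theta(B,A)\}.$$

From now on, one of the following is assumed.

**(H1)** $K$ is solid and $\theta$ is an abstract scalarizing function with $\{\theta<0\}=-\operatorname{int}K$.

**(H2)** $\theta=\Delta_{-K}$, and $K$ need not be solid.

Assumption (H1) is the one made in [9, Theorem 6.2].

## 3. A limit formula for the directional derivative

Fix an integer $k\ge1$. A direction $d\in X$ is *admissible* if $\bar x+td\in\Omega$ for all small $t>0$. For such $d$ and $t$, put

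$$A_t:=\frac{F(\bar x+td)-F(\bar x)}{t^k},$$

where the difference of two sets is the set of all differences of their elements.

**Definition 3.1** ([7, 9]). The derivative of order $k$ in the direction $d$ *exists* if $d_\theta(A_t,A)\to0$ as $t\downarrow0$ for some nonempty $K$-compact set $A$. In that case, $D^k_\theta F(\bar x,d):=\mathrm{Min}(A)$.

What follows is valid for any choice of $A$.

**Proposition 3.1.** *If $D^k_\theta F(\bar x,d)$ exists, then*

$$\lim_{t\downarrow0}\rho(A_t)=\rho\big(D^k_\theta F(\bar x,d)\big).\tag{2}$$

*Proof.* There is $c>0$ such that, for all $\varepsilon>0$,

$$\theta(y)<\varepsilon\ \Longrightarrow\ \rho(y)\le c\varepsilon.$$

Under (H2), take $c=1$. Under (H1), choose $e\in\operatorname{int}K$ with $\theta(-e)=-1$ and take $c=\|e\|$. Indeed, $\theta(y-\varepsilon e)\le\theta(y)-\varepsilon<0$ gives $\varepsilon e-y\in K$, whence $\rho(y)\le\|\varepsilon e\|$.

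Now let $d_\theta(A_t,A)<\varepsilon$. For every $b\in A$ there is $a\in A_t$ with $\theta(a-b)<\varepsilon$, so that

$$\rho(A_t)\le\rho(a)\le\rho(b)+\rho(a-b)\le\rho(b)+c\varepsilon.$$

Taking the infimum over $b$, and then exchanging the two sets, we get $|\rho(A_t)-\rho(A)|\le c\varepsilon$. Hence $\rho(A_t)\to\rho(A)$. Finally, $\rho(A)=\rho(\mathrm{Min}(A))$ by Lemma 2.1 and (1). □

## 4. Strict minimizers and their scalarization

Write $A\preceq_pB$ if $a\le b$ for some $a\in A$ and some $b\in B$. Let $\phi:\mathbb R_+\to\mathbb R_+$ be nondecreasing and vanish exactly at $0$.

**Definition 4.1** ([9]; see also [16]). The point $\bar x$ is a *$(\preceq_p,\phi)$-strict local minimizer* of $F$ with constant $\alpha>0$ if

$$F(x)+\alpha\phi(\|x-\bar x\|)\mathbb B\not\preceq_pF(\bar x)$$

for all $x\in\Omega\setminus\{\bar x\}$ in some neighborhood of $\bar x$. It is a *global* one if this holds for all $x\in\Omega\setminus\{\bar x\}$.

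Put $g(x):=\rho(F(x)-F(\bar x))$. For $r>0$, the relation $F(x)+r\mathbb B\preceq_pF(\bar x)$ means that

$$\|y-\bar y+v\|\le r\quad\text{for some } y\in F(x),\ \bar y\in F(\bar x),\ v\in K.\tag{3}$$

Since $g(x)$ is the infimum of the norms in (3), we have

$$g(x)>r\ \Longrightarrow\ F(x)+r\mathbb B\not\preceq_pF(\bar x)\ \Longrightarrow\ g(x)\ge r.\tag{4}$$

This already gives [9, Theorem 6.1], although we shall not use that result. Below, $x\to\bar x$ is understood within $\Omega\setminus\{\bar x\}$, and Limsup is the sequential outer limit.

**Proposition 4.1.** *The following are equivalent.*

(a) *$\bar x$ is a $(\preceq_p,\phi)$-strict local minimizer of $F$.*

(b) *For some $\alpha>0$, the sets $F(x)+K$ and $F(\bar x)+\alpha\phi(\|x-\bar x\|)\mathbb B$ are disjoint for all $x\in\Omega\setminus\{\bar x\}$ near $\bar x$.*

(c) $0\notin\operatorname{Limsup}_{x\to\bar x}\dfrac{F(x)-F(\bar x)+K}{\phi(\|x-\bar x\|)}$.

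*Proof.* By (3), (b) restates (a). By (4), (a) means that $g(x)/\phi(\|x-\bar x\|)$ is bounded away from zero near $\bar x$. This ratio is the distance from the origin to the quotient set in (c), so (c) means the same. □

## 5. Necessary and sufficient conditions

We can now prove [9, Theorem 6.2], with explicit constants.

**Theorem 5.1.** *Assume* (H1) *or* (H2), *and let $\phi(t)=t^k$.*

(a) *Let $\bar x$ be a $(\preceq_p,\phi)$-strict local minimizer of $F$ with constant $\alpha$. If $d\neq0$ is admissible and $D^k_\theta F(\bar x,d)$ exists, then*

$$D^k_\theta F(\bar x,d)\cap(-K)=\emptyset\quad\text{and}\quad\inf\{\Delta_{-K}(u):u\in D^k_\theta F(\bar x,d)\}\ge\alpha\|d\|^k.$$

(b) *Let $F$ be $K$-convex, let $k=1$, and suppose that $D^1_\theta F(\bar x,d)$ exists for every admissible unit vector $d$. If*

$$m:=\inf\{\Delta_{-K}(u):u\in D^1_\theta F(\bar x,d),\ d\text{ admissible},\ \|d\|=1\}>0,$$

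*then $\bar x$ is a $(\preceq_p,\phi)$-strict global minimizer of $F$ with every constant $\alpha\in\,]0,m[$.*

*Proof.* (a) For small $t>0$, (1) and (4) give

$$\rho(A_t)=\frac{g(\bar x+td)}{t^k}\ge\alpha\|d\|^k.$$

By (2), every $u\in D^k_\theta F(\bar x,d)$ satisfies $\rho(u)\ge\alpha\|d\|^k>0$. Hence $u\notin-K$ and $\Delta_{-K}(u)=\rho(u)\ge\alpha\|d\|^k$.

(b) Write $x\in\Omega\setminus\{\bar x\}$ as $x=\bar x+sd$ with $s>0$ and $\|d\|=1$. The direction $d$ is admissible because $\Omega$ is convex. For $y\in F(x)$, $\bar y\in F(\bar x)$ and $0<t\le s$, $K$-convexity gives

$$\bar y+\frac ts(y-\bar y)\in F(\bar x+td)+K,\qquad\text{so}\qquad\frac{y-\bar y}{s}\in A_t+K.$$

Thus $g(x)/s\ge\rho(A_t)$ by (1). Letting $t\downarrow0$ in (2) and using $\rho\ge\Delta_{-K}$, we obtain $g(x)\ge ms>\alpha\|x-\bar x\|$. The claim follows from (4). □

Part (b) is stated in [9] for $\theta=\Delta_{-K}$ only, and part (a) with the lower bound $0$. The bound $\alpha\|d\|^k$ makes the two parts converse to each other.

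**Corollary 5.1.** *Assume* (H1) *or* (H2). *Let $F$ be $K$-convex, let $\phi(t)=t$, and suppose that $D^1_\theta F(\bar x,d)$ exists for every admissible unit vector $d$. Then $\bar x$ is a $(\preceq_p,\phi)$-strict local minimizer if and only if $m>0$. In that case it is a global one, and $m$ is the supremum of both its local and its global constants.*

*Proof.* By Theorem 5.1(a), every local constant is at most $m$. By Theorem 5.1(b), every number in $]0,m[$ is a global constant. □

A formula of a similar kind, for an error bound constant in linear vector optimization, is given in [11].

**Example 5.1.** Let $\Omega=X=Y=\mathbb R$, $K=\mathbb R_+$, $\theta(y)=y$, $F(x)=\{|x|\}$, $\phi(t)=t$ and $\bar x=0$. Then $D^1_\theta F(0,d)=\{|d|\}$ and $m=1$. The strictness constants are exactly the numbers in $]0,1[$, so the supremum in Corollary 5.1 need not be attained.

**Remark 5.1** (the zero direction). The restriction $d\ne0$ is tacit in [9], whose proof normalizes $\|d\|=1$. It is needed for the disjointness assertion, since $D^1_\theta F(0,0)=\{0\}$ in Example 5.1.

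The inequality $\Delta_{-K}\ge0$ on $D^k_\theta F(\bar x,0)$ does remain true under (H1). To see this, let $A$ be as in Definition 3.1. The estimate in the proof of Proposition 3.1, with $\theta$ in place of $\rho$ and $c=1$, gives

$$t^{-k}\inf_{A_1}\theta=\inf_{A_t}\theta\longrightarrow\inf_A\theta .$$

The limit is finite, because the open sets $\{\theta>-n\}$, $n\in\mathbb N$, are stable under addition of $K$ and cover the $K$-compact set $A$. This forces $\inf_{A_1}\theta=0$, and hence $\inf_A\theta=0$. So $A$ misses $-\operatorname{int}K$, that is, $\Delta_{-K}\ge0$ on $A$.

The two remaining theorems of [9] are independent of Theorem 5.1. In the preprint, both need an amendment.

**Remark 5.2** (the subdifferential condition). Let $F$ be $K$-convex and $\phi(t)=t$. In [9], $x^*\in\partial F(\bar x)$ means that, for some $\bar y\in F(\bar x)$ and some $y^*\in Y^*$ of norm one which is nonnegative on $K$,

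$$\langle x^*,x-\bar x\rangle\le\langle y^*,y-\bar y\rangle\qquad(x\in\Omega,\ y\in F(x)+K).$$

Theorem 6.3 of [9] asserts $(\preceq_p,\phi)$-strict global minimality if $\mu\mathbb B_{X^*}\subseteq\partial F(\bar x)+N(\Omega,\bar x)$ for some $\mu>0$, where $N$ is the normal cone of convex analysis. This fails for $F(x)=[|x|,|x|+1]$ on $\mathbb R$, with $K=\mathbb R_+$ and $\bar x=0$. Here $[-1,1]\subseteq\partial F(0)$, yet $F(x)\preceq_pF(0)$ whenever $|x|\le1$.

Ha's argument, modeled on [3], does prove the assertion for the relation $A\preceq_lB:\Leftrightarrow B\subseteq A+K$. Given $x\in\Omega\setminus\{\bar x\}$, choose $u^*\in\mu\mathbb B_{X^*}$ with $\langle u^*,x-\bar x\rangle=\mu\|x-\bar x\|$. Take $x^*\in\partial F(\bar x)$ with $u^*-x^*\in N(\Omega,\bar x)$, and let $\bar y,y^*$ correspond to $x^*$. Every $y\in F(x)+K$ then satisfies

$$\|y-\bar y\|\ge\langle y^*,y-\bar y\rangle\ge\langle x^*,x-\bar x\rangle\ge\mu\|x-\bar x\|.$$

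Therefore $F(x)+\alpha\|x-\bar x\|\mathbb B\not\preceq_lF(\bar x)$ for $0<\alpha<\mu$. When $F(\bar x)$ is a singleton, this is also the assertion for $\preceq_p$.

**Remark 5.3** (the directionwise condition). For locally $K$-Lipschitz or $K$-convex maps, Theorem 6.4 of [9] deduces first-order strictness from the positivity of a scalarized directional derivative in each nonzero direction separately. In infinite dimensions this is not enough. On $X=\ell^2$, take $F=\{f\}$ with $f(x)=\sum_n|x_n|/n$, $K=\mathbb R_+$ and $\theta(y)=y$. The function $f$ is convex and Lipschitz, and $f'(0;v)=f(v)>0$ for $v\neq0$. However, $f(te_n)=t/n$ for $t>0$ and the unit coordinate vectors $e_n$, so $0$ is not a strict local minimizer of order one. The uniform bound $m>0$ in Theorem 5.1(b) excludes this behavior.

## 6. Conclusions

Under (H1) or (H2), the distance $\rho$ passes to the limit along the difference quotients whenever the directional derivative exists. This formula gives both of Ha's directional derivative conditions for $(\preceq_p,\phi)$-strict minimizers. For $K$-convex maps with first-order derivatives in all admissible unit directions, it turns them into a characterization with the best constant. We have not considered derivative conditions for the relation $\preceq_l$.
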